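# How far the finite size expansion of the random energy model can be pushed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida and Mottishaw gave a procedure which generates the $1/N$ corrections of the random energy model (REM) in its frozen phase. We study the accuracy this expansion can reach, at a fixed temperature $0<T<T_c$, for the overlaps, the free energy and the moments $\langle Z^m\rangle$ with $0<m<T/T_c$. The series diverges, and we obtain the exact asymptotics of its coefficients and remainders. For the overlaps, the smallest error among truncations of order at least $(\log N)^4$ is an explicit prefactor times $2^{-N\min(1,(T_c/T-1)^2)}$, which changes form at $T_c/2$. Lower orders do no better, except possibly for a very sparse set of sizes. The Borel transform is analytic along the whole positive axis, yet the series is not Borel summable for any $N$. With a suitable cutoff, however, the Borel integral reproduces the Poisson version of the REM to within $\exp(-e^{c\sqrt N})$. It misses the free energy of the original REM, which has the same series, by a term of order $2^{-N}$.

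## 1 Introduction

Once corrections to a mean field solution can be computed to any order, one wants to know how much of the finite system they contain. The series may converge, it may have to be stopped at some order, or it may be resummable. When replica symmetry is broken this is hard to decide, because even the first correction is seldom known.

The natural place to ask is the random energy model [1]. Its limiting overlaps are known [2], and its low temperature fluctuations have been established rigorously [3]. Above $T_c$ its finite size corrections are exponentially small [1], and Campellone related them to a subdominant replica saddle point [4]. Below $T_c$, Campellone, Parisi and Virasoro recovered the first correction to the free energy by integrating over the size of Parisi's blocks [5].

Derrida and Mottishaw [6] then showed how to generate the whole low temperature expansion. They computed the $1/N$ term of the overlaps and interpreted it through fluctuations of the blocks with negative variances. This picture has since been extended to other models [7, 8, 9]. To our knowledge, none of these works determines the large orders of the expansion. (The divergent series discussed in [5, 6] are sums over integer replica numbers, which is a different question.)

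In this paper we find the limit of the expansion of [6], with proofs. Take the mean overlap $\langle P_2\rangle$, and put $\mu=T/T_c$, $\kappa=1/\mu-1$ and $L=N\log2$. Among truncations of order at least $(\log N)^4$, the smallest error is asymptotic to

$$
\frac{\Gamma(1/\mu)\,(4\pi L)^{\kappa/2}}{\sqrt2\,\Gamma(1-\mu)^{1/\mu}}\;2^{-\kappa^2N}\quad\text{if }\tfrac12\le\mu<1,
\qquad\quad
\frac{\mu}{\sqrt{8\pi L}}\;2^{-N}\quad\text{if }\mu<\tfrac12 . \tag{1}
$$

For all sizes outside a very sparse set, no lower order does better. The series alternates at large orders, so one might expect Borel summation to remove this error. We prove that the Borel integral always diverges, although cutting it off gives an extremely accurate value for the Poisson REM.

Section 2 defines the expansion and states the results. Section 3 shows that the large orders are due to a single energy level. Section 4 resums the series, and section 5 shows why the resummation cannot be completed. Two appendices treat the difference between the two versions of the REM, and the truncations of low order.

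## 2 The expansion and its accuracy

### 2.1 The REM and the Poisson REM

The REM has $2^N$ independent centred Gaussian energies of variance $NJ^2/2$, and freezes at $T_c=J/(2\sqrt{\log2})$. We fix $\mu=T/T_c\in(0,1)$. In the variable $x=(E_0-E)/T_c$, with $E_0=-NJ\sqrt{\log 2}$, the mean density of levels is

$$
\rho(x)=a\,e^{-x-\epsilon x^2},\qquad \epsilon=\frac1{4L},\qquad a=e^b=\frac1{\sqrt{4\pi L}} . \tag{2}
$$

In the Poisson REM the levels form a Poisson process of intensity $\rho$. In both models we write $Z=\sum_ie^{x_i/\mu}$, which is the partition function multiplied by $e^{E_0/T}$.

We consider the sample average of one of three observables, each set to zero on an empty sample:

- the overlap $P_{k_1,\dots,k_p}=Z^{-|k|}\sum e^{(k_1x_{i_1}+\dots+k_px_{i_p})/\mu}$, where the sum is over distinct levels, all $k_i\ge2$, and $|k|=\sum k_i$;
- the moment $Z^m$, with $0<m<\mu$;
- the free energy $\log Z$.

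We call this average $f$ in the Poisson REM and $f^{\rm REM}$ in the REM. We put $r=m/\mu$ for the moment and $r=0$ otherwise. The large $N$ limit of the averaged overlap is the non-constant polynomial

$$
\Pi(\mu)=\mu^{p-1}\frac{\Gamma(p)}{\Gamma(|k|)}\prod_{i=1}^p\frac{\Gamma(k_i-\mu)}{\Gamma(1-\mu)} . \tag{3}
$$

Positive constants $c,C$ may depend on $\mu$ and on the observable.

### 2.2 The coefficients

Let $g_0(u)=1-\exp(-e^{u/\mu})$, let $g_k(u)=e^{ku/\mu}\exp(-e^{u/\mu})$ for $k\ge1$, and define

$$
F_k(y,\epsilon)=\int\rho(x)\,g_k(x-y)\,dx . \tag{4}
$$

As in [6], we write the powers or the logarithm of $Z$ as integrals of $e^{-tZ}$, put $t=e^{-y/\mu}$, and average over the Poisson process. This gives

$$
f=\int w(y)\,h(y,\epsilon)\,dy,\qquad h=F_{k_1}\cdots F_{k_p}\,e^{-F_0}. \tag{5}
$$

For $Z^m$ and $\log Z$ one takes $p=k_1=1$. The table gives the weight $w$, and two non-zero constants $d_\pm$ needed below.

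| | $w(y)$ | $d_-$ | $d_+$ |
|---|---|---|---|
| $P_{k_1,\dots,k_p}$ | $\dfrac1{\mu\Gamma(\lvert k\rvert)}$ | $-\dfrac{\Pi(\mu)\,\Gamma(p+1/\mu)}{\Gamma(p)\,\Gamma(1-\mu)^{1/\mu}}$ | $\mathbf 1_{p=1}-\Pi(\mu)$ |
| $Z^m$ | $\dfrac{e^{ry}}{\mu\Gamma(1-m)}$ | $\dfrac{m\,\Gamma(1+(1-m)/\mu)}{\Gamma(2-m)\,\Gamma(1-\mu)^{(1-m)/\mu}}$ | $1$ |
| $\log Z$ | $\dfrac{y/\mu+\Gamma'(1)}{\mu}$ | $\dfrac{\Gamma(1+1/\mu)}{\Gamma(1-\mu)^{1/\mu}}$ | $\dfrac1\mu$ |

The procedure of [6] is to expand (5) in $\epsilon$ at fixed $a$. With $h_n(y,s)=\partial_s^nh(y,s)/n!$, the coefficients and remainders are

$$
f_n=\int w(y)\,h_n(y,0)\,dy,\qquad R_n=f-\sum_{j<n}f_j\,\epsilon^j . \tag{6}
$$

Shifting $x$ and $y$ by $b$ shows that $f_n=a^rp_n(b)$, where $p_n$ is a polynomial of degree at most $2n+1$. These polynomials carry the powers of $\log N$.

### 2.3 The results

Define

$$
\kappa=\frac1\mu-1,\qquad\lambda=1-r,\qquad\delta=\min(\kappa,\lambda),\qquad n_*=\delta^2L, \tag{7}
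$$

$$
A_n=\frac{(2n)!}{n!\,\delta^{2n+1}},\qquad
G_n=\mathbf 1_{\kappa\le\lambda}\,d_-\,a^{r-\kappa}+\mathbf 1_{\lambda\le\kappa}\,d_+\,a\,(2n)^\iota, \tag{8}
$$

where $\iota=1$ for $\log Z$ and $\iota=0$ otherwise. The four theorems apply to each observable of section 2.1. The first two also hold with $f$ replaced by $f^{\rm REM}$ in $R_n$.

**Theorem 1.** *As $N\to\infty$, uniformly in $n\ge(\log N)^4$,*

$$
f_n\sim(-1)^nA_nG_n,\qquad R_n\sim\frac{f_n\,\epsilon^n}{1+n/n_*}. \tag{9}
$$

**Theorem 2.** *As $N\to\infty$,*

$$
\min_{n\ge(\log N)^4}|R_n|\sim\frac{|G_{n_*}|}{\sqrt2\,\delta}\;2^{-\delta^2N}, \tag{10}
$$

*and the minimum is attained at $n\sim n_*$. The same formula holds for the minimum over all $n\ge1$, provided $N$ avoids a set which has $O((\log X)^{18})$ elements below $X$.*

Formula (1) is the case $\Pi(\mu)=1-\mu$. Next we introduce the Borel transform at fixed $a$, and its truncated Laplace integral:

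$$
B(\zeta)=\sum_{n\ge0}f_n\frac{\zeta^n}{n!},\qquad S_K(\epsilon)=\frac1\epsilon\int_0^Ke^{-\zeta/\epsilon}B(\zeta)\,d\zeta . \tag{11}
$$

**Theorem 3.** *For every $a\in(0,1]$, the series $B$ converges near $0$ and continues analytically along $[0,\infty)$. There is $c>0$ such that, for the values (2), $N$ large and $1\le K\le e^{c\sqrt N}$,*

$$
|f-S_K(\epsilon)|\le2^{-KN}. \tag{12}
$$

*For $2\le K\le e^{c\sqrt N}$, both $f^{\rm REM}-f$ and $f^{\rm REM}-S_K(\epsilon)$ are equal to*

$$
2^{-N}\,\frac{\mu\Pi'(\mu)+o(1)}{4L},\qquad
2^{-N}f_0\,\frac{r(1-r)+o(1)}2,\qquad
2^{-N}\,\frac{1+o(1)}{2\mu} \tag{13}
$$

*for the overlap, the moment and the free energy respectively.*

**Theorem 4.** *For every $a\in(0,1]$ and $\epsilon>0$, and in particular for every $N\ge1$, $S_K(\epsilon)$ is unbounded as $K\to\infty$. The series is therefore not Borel summable.*

## 3 The large orders of the expansion

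When a rapidly divergent series is substituted into an analytic function, the $n$th coefficient of the result is dominated by the linear term. This principle goes back to Wright and Bender (see [10]). We need a version which is uniform in $y$ and $b$ and which also controls remainders. Until the values (2) are specified, $b\le0$ is a free parameter.

### 3.1 A bound on all the Taylor coefficients

Put $\bar y=\min(y,b)$, $q=1+|\bar y|$, $V=e^{b-\bar y}$, and

$$
\Sigma(y)=\int ae^{-x}g_0(x-y)\,e^{0.96\,\delta|x-\bar y|}\,dx,\qquad W(y)=\Sigma(y)\,e^{-V/4}.
$$

We have

$$
0\le g_k(u)\le k!\,g_0(u)\le k!\min(1,e^{u/\mu}). \tag{14}
$$

It follows that $e^{-u}g_0(u)\le e^{-\delta|u|}$, and that

$$
\int_b^\infty|w(y)|\,ae^{-x}g_0(x-y)\,dy\le Ca^r(1+|b|)(1+|x-b|)^2e^{-\delta|x-b|}.
$$

Since $\Sigma$ decreases on $[b,\infty)$, we obtain

$$
\Sigma\le CV,\qquad W\le Ce^{-V/5},\qquad\int_b^\infty|w|\,W\,dy\le Ca^r(1+|b|). \tag{15}
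$$

We also need an inequality for a truncated exponential. For $\nu\ge\max(9,q^2)$ and $t=\delta^2/\nu$,

$$
E_\nu(x):=\sum_{1\le l\le\nu/2}\frac{(tx^2)^l}{l!}\le C\,\frac{q^2}\nu\,e^{0.96\,\delta|x-\bar y|}. \tag{16}
$$

*Derivation of (16).* For $l\le\nu/2$, the inequality of arithmetic and geometric means gives $(2l)!/l!\le((3l+1)/2)^l\le(0.81\nu)^l$. Hence $1+E_\nu(x)\le e^{0.9\delta|x|}$, which is at most $e^{0.95\delta|x-\bar y|}$ when $|x-\bar y|\ge18q$. For the other values of $x$ we have $1+E_\nu\le e^{tx^2}\le C$. Now (16) follows from $E_\nu\le tx^2(1+E_\nu)$. ∎

Write $h=H(\mathbf F)$, where $\mathbf F=(F_0,F_{k_1},\dots,F_{k_p})$ and $H(z)=z_1\cdots z_pe^{-z_0}$. We have $F_0(y,0)=\Gamma(1-\mu)e^{b-y}\ge V-1$ and $|\mathbf F(y,0)|\le CV$. So $H$ and its first two derivatives are $O(e^{-V/2})$ on the ball of radius $V/4$ about $\mathbf F(y,0)$.

For $\operatorname{Re}s\ge0$, let $\mathbf Q(\tau)$ be the Taylor polynomial of $\mathbf F(y,s+\tau)$ of degree $\lfloor\nu/2\rfloor$. By (4) and (16),

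$$
|\mathbf F(y,s)-\mathbf F(y,0)|\le C|s|q^2\,\Sigma,\qquad
|\mathbf Q(\tau)-\mathbf Q(0)|\le C\frac{q^2}\nu\,\Sigma\quad(|\tau|\le t).
$$

Fix a small $\eta>0$ and a large $C_0$. Call $s$ *admissible at* $y$ if $\operatorname{Re}s\ge0$ and $|s|q^2\le\eta$. If $s$ is admissible and $\nu\ge C_0q^2$, then $\mathbf Q(\tau)$ stays in the ball above for $|\tau|\le t$. Cauchy's estimate then bounds the coefficients of $\tau^l$ for $l\ge1$:

$$
\big|[\tau^l]H(\mathbf Q)\big|+\big|[\tau^l]\nabla H(\mathbf Q)\big|\le C\,t^{-l}\,\frac{q^2}\nu\,W. \tag{17}
$$

Choose $\nu=2n+C_0q^2$, so that $h_n=[\tau^n]H(\mathbf Q)$. For all admissible $s$ and all $n\ge0$ we get

$$
|h_n(y,s)|\le C^{n+1}(n+q^2)^n\,W(y). \tag{18}
$$

(For $n=0$, use $|F_{k_1}|\le C\Sigma$.) With (15) and $(b-y)^{2n}\le n!\,e^{(b-y)^2}$, this gives

$$
\int|w|\sup_{s\ \rm admissible}|h_n(y,s)|\,dy\le a^r(1+|b|)\,C^{n+1}(n+1+b^2)^n. \tag{19}
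$$

For the values (2), put $Y_N=\sqrt{\eta L}$. For large $N$, every $s\in[0,\epsilon]$ is admissible at every $y\ge-Y_N$. For $y<-Y_N$, monotonicity gives $F_0(y,\epsilon)\ge ce^{b+Y_N}$. Fubini's theorem gives $\int|w|F_{k_1}dy\le C\int\rho(x)(1+|x|)e^{rx}dx\le e^{CN}$. Therefore

$$
\int_{-\infty}^{-Y_N}|w|\,F_{k_1}e^{-F_0/4}\,dy\le\exp(-e^{2Y_N/3}). \tag{20}
$$

Since $h\le CF_{k_1}e^{-F_0/4}$, this part of (5) is negligible. Taylor's formula with (19) now shows that the series of [6] is asymptotic to $f$ to all orders.

### 3.2 Why a single level dominates

Let $\bar G_n$ be $G_n$ with $d_\pm$ replaced by $|d_\pm|$.

**Lemma.** *Suppose $n\ge b^4$, $Y\ge|b|+2\log n$, $0\le s\le\delta^2/n$, and that $s$ is admissible at every $y\ge-Y$. (When $s=0$ we allow $Y=\infty$.) Then, uniformly as $n\to\infty$,*

$$
\int_{-Y}^\infty w\,h_n(y,s)\,dy=(-1)^nA_n\Big[G_n\,e^{-4n^2s/\delta^2}+o(\bar G_n)\Big]. \tag{21}
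$$

*Proof.* Note that $\bar G_n\ge ce^{-C|b|}$. Let $y_1=b-2\log n$. For $y<y_1$ we have $V\ge n^2$, so by (15) and (18) this range contributes $O(e^{-cn^2})$.

For $y\ge y_1$ we have $q=O(n^{1/4})$, so we may take $\nu=n$ and $t=\delta^2/n$. Let $\mathbf F^{(j)}$ be the $j$th Taylor coefficient of $\mathbf F$ at $s$. A product of two terms of degree above $n/2$ has degree above $n$. Hence

$$
h_n=\nabla H(\mathbf F)\cdot\mathbf F^{(n)}+\sum_{1\le l<n/2}[\tau^l]\nabla H(\mathbf Q)\cdot\mathbf F^{(n-l)}+[\tau^n]H(\mathbf Q). \tag{22}
$$

The last term is negligible by (17), because $t^{-n}\le C(e/4)^nA_n$.

For the middle term, (14) gives

$$
ae^{-x}g_k(x-y)\le CV^{1/\mu}\min\big(e^{\kappa(x-b)},e^{-\lambda(x-b)}\big).
$$

Use the first exponential for $x<0$ and the second for $x>0$. For $n/2<j\le n$, since $|b|=o(n)$,

$$
|\mathbf F^{(j)}|\le CV^{1/\mu}\frac{(2j)!}{j!}\left(\frac{a^{-\kappa}}{\kappa^{2j+1}}+\frac{a^\lambda}{\lambda^{2j+1}}\right)\le CV^{1/\mu}a^{-r}\bar G_nA_j .
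$$

Moreover $A_{j-1}/A_j=\delta^2/(4j-2)$, so $A_{n-l}\le(t/2)^lA_n$ for $l<n/2$. By (17), the middle term is at most $Cn^{-1/2}WV^{1/\mu}a^{-r}\bar G_nA_n$. By (15), its integral against $w$ is $O(n^{-1/4}\bar G_nA_n)$.

In the first term we replace $\nabla H(\mathbf F(y,s))$ by $\nabla H(\mathbf F(y,0))$. The difference is $O(sq^2W)$, so the error obeys the same bound. We can then restore the range $y<y_1$, on which $\nabla H=O(e^{-V/2})$. What remains is

$$
\frac{(-1)^n}{n!}\int x^{2n}\,ae^{-x-sx^2}D(x)\,dx,\qquad
D(x)=\int w\;\nabla H(\mathbf F(y,0))\cdot\mathbf g(x-y)\,dy, \tag{23}
$$

where $\mathbf g=(g_0,g_{k_1},\dots,g_{k_p})$.

Adding a level at $x$ to the Poisson process changes the integrand $h$ of (5) by exactly $\nabla H\cdot\mathbf g(x-y)$. So $D(x)$ is the mean change of the observable when this level is added, at $\epsilon=0$. By translation, $D(x)=a^rd(x-b)$, where $d$ is the same quantity for $a=1$. We claim that

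$$
d(u)\sim d_-\,e^{u/\mu}\quad(u\to-\infty),\qquad d(u)\sim d_+\,u^\iota e^{ru}\quad(u\to+\infty). \tag{24}
$$

Let $v=e^{u/\mu}$ be the weight of the new level. As $v\to0$, the changes of the three observables, divided by $v$, tend to $-|k|P_{k_1,\dots,k_p}/Z$, $mZ^{m-1}$ and $1/Z$. (The first limit uses $k_i\ge2$.) These ratios are dominated by $|k|/Z$, $mZ^{m-1}$ and $1/Z$. The averages are finite and are computed as in (5), with $F_k(y,0)=\mu\Gamma(k-\mu)e^{-y}$ for $k\ge1$. They give the values of $d_-$ in the table.

As $v\to\infty$, the overlap tends to $\mathbf 1_{p=1}$, while $\langle(Z+v)^m\rangle\sim v^m$ and $\langle\log(Z+v)\rangle\sim\log v$. This proves (24).

In (23) the range $|x|\le\sqrt n$ contributes $e^{O(n)}$, which is negligible. Outside it we can use (24), with $x-b\sim x$. We obtain two Gamma integrals:

$$
d_-\,a^{r-\kappa}\int_{-\infty}^0x^{2n}e^{\kappa x-sx^2}dx,\qquad d_+\,a\int_0^\infty x^{2n+\iota}e^{-\lambda x-sx^2}dx .
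$$

At $s=0$ they concentrate at $x\sim-2n/\kappa$ and $x\sim2n/\lambda$. Replacing $e^{-sx^2}$ by its value at these points changes each integral by $o(1)$ times its value at $s=0$. If $\kappa\ne\lambda$, the integral with the larger rate is exponentially smaller than the other. This gives (21). ∎

### 3.3 The remainder and the best truncation

*Proof of Theorem 1.* For the values (2) we have $|G_n|\sim\bar G_n$. Indeed the two terms of (8) have opposite signs only for an overlap at $\mu=\frac12$, where they are of order $1/a$ and $a$. The lemma with $s=0$ and $Y=\infty$ therefore gives the first part of (9).

Let $n\le4n_*$, which means $\epsilon\le\delta^2/n$. By (15), (18) and (20), the range $y<-Y_N$ contributes at most $\exp(-e^{Y_N/2})$ to $R_n$. On $y\ge-Y_N$ we use Taylor's formula with integral remainder, and then (21):

$$
R_n=(-\epsilon)^nA_nG_n\left[\int_0^1n(1-\theta)^{n-1}e^{-\theta n^2/n_*}\,d\theta+o(1)\right].
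$$

The bracket equals $(1+n/n_*)^{-1}+o(1)$, which proves (9) in this range.

For larger $n$, put $\theta_n=(1+n/n_*)R_n/(f_n\epsilon^n)$. From $R_{n+1}=R_n-f_n\epsilon^n$ and $\epsilon f_{n+1}/f_n\sim-n/n_*$ we get

$$
\theta_{n+1}=(1+o(1))\Big[1+\frac{n_*}n(1-\theta_n)\Big].
$$

So $|\theta_{n+1}-1|\le\frac12|\theta_n-1|+o(1)$, uniformly for $n\ge\lfloor4n_*\rfloor$. By induction $\theta_n\to1$ uniformly. ∎

*Proof of Theorem 2.* Stirling's formula gives

$$
A_n\epsilon^n\sim\frac{\sqrt2}\delta\Big(\frac n{e\,n_*}\Big)^n .
$$

The last factor has its minimum $e^{-n_*}=2^{-\delta^2N}$ at $n=n_*$, and is exponentially larger unless $n\sim n_*$. Inserting this in (9) gives (10). The orders below $(\log N)^4$ are treated in Appendix B. ∎

In every case the difference (13), proved in Appendix A, is negligible compared with (10). So both theorems hold for the original REM as well.

### 3.4 Some remarks on the two exponents

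*Remark 1.* By (23), the terms of order $n_*$ come from one level at a distance of order $N$ from the ground state. For the overlaps and the free energy, it is a highly excited level when $T>T_c/2$, and an abnormally low level when $T<T_c/2$.

*Remark 2.* The contour integral for $\langle Z^m\rangle$ in [6] involves $\phi(x)=(1+x^2/\mu^2)\log2$, the action of a block of $x$ replicas. Our two exponents satisfy

$$
\kappa^2\log2=\phi(1)-\frac{\phi(\mu)}\mu,\qquad\lambda^2\log2=\phi(m)-\frac m\mu\,\phi(\mu).
$$

They compare Parisi's solution with the two replica symmetric arrangements: blocks of size one, and a single block. These correspond to the first poles of that contour integral, in the block size and in the number of blocks.

*Remark 3.* The limitation is severe near $T_c$. At $T=0.9\,T_c$ the exponential factor in (1) is $2^{-N/81}$, which gains one decimal digit for about every 270 spins.

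## 4 Resumming the series

We apply Nevanlinna's construction, in the form given by Sokal [11], at each $y$ separately. Put $\Lambda=q^2/\eta$, so that $1/u$ is admissible when $\operatorname{Re}u\ge\Lambda$. For $\zeta\ge0$ define

$$
B_y(\zeta)=\sum_{j\le n}h_j(y,0)\frac{\zeta^j}{j!}+\frac1{2\pi i}\int_{\operatorname{Re}u=\Lambda}e^{u\zeta}\Big[h(y,1/u)-\sum_{j\le n}h_j(y,0)u^{-j}\Big]\frac{du}u .
$$

This does not depend on $n\ge0$. By (18) and $(n+q^2)^n\le n!\,e^{n+q^2}$, the bracket is at most $C^{n+1}n!\,e^{q^2}W|u|^{-n-1}$. We can therefore differentiate $n$ times in $\zeta$, and at $\zeta=0$ close the contour to the right. This gives

$$
|B_y^{(n)}(\zeta)|\le C^{n+1}n!\,e^{q^2+\Lambda\zeta}\,W(y),\qquad B_y^{(n)}(0)=h_n(y,0). \tag{25}
$$

Cauchy's formula also gives $h(y,\epsilon)=\epsilon^{-1}\int_0^\infty e^{-\zeta/\epsilon}B_y(\zeta)\,d\zeta$ when $\operatorname{Re}(1/\epsilon)>\Lambda$.

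As $y\to-\infty$, $W$ decays like a double exponential. So (25) can be integrated against $w$ for every $\zeta$. The function $\int wB_y(\zeta)\,dy$ is thus real analytic on $[0,\infty)$, and its derivatives at $0$ are the $f_n$. It is the required continuation of $B$.

Now suppose that $Y\ge C+10|b|$, $|\arg\epsilon|\le\pi/4$, $|\epsilon|Y^2\le\eta/4$ and $0<K\le e^{Y/2}$. Then

$$
\Big|\int_{-Y}^\infty w\,h(y,\epsilon)\,dy-S_K(\epsilon)\Big|\le\exp\Big(C(1+b^2)-\frac K2\operatorname{Re}\frac1\epsilon\Big)+\exp(-e^{2Y/3}). \tag{26}
$$

*Derivation of (26).* For $y\ge-Y$ we have $\Lambda\le\frac12\operatorname{Re}(1/\epsilon)$. By (25), the part $\zeta>K$ of the Laplace integral of $B_y$ is at most $Ce^{q^2}We^{-K\operatorname{Re}(1/\epsilon)/2}$. Integrating against $w$ gives the first term.

For $y<-Y$, the part $\zeta<K$ is at most $C\exp(q^2(1+K/\eta)-V/5)$, and $V\ge e^{0.9|y|}$. This gives the second term. ∎

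Taking the values (2) and $Y=Y_N$ in (26), and adding (20), proves (12). Together with Appendix A, this proves Theorem 3.

## 5 Why the Borel integral diverges

The mechanism can be seen on the series $\sum\Gamma^{(n)}(1)\epsilon^n$, whose coefficients are, up to sign, the moments of the Gumbel law. It alternates, and its Borel transform $\Gamma(1+\zeta)$ is analytic on the positive axis, but grows too fast to be integrated. For the REM we have no closed form for $B$, and we prove Theorem 4 by contradiction.

In this section $a$ is fixed, constants may depend on it, and $L=1/(4\epsilon)$ is a large complex number with $|\arg L|\le\pi/4$. Suppose that $S_K(\epsilon_0)$ is bounded in $K$ for some $\epsilon_0>0$. An integration by parts shows that $S(L)=\lim_{K\to\infty}S_K(\epsilon)$ exists, is analytic, and satisfies

$$
|S(L)-S_K(\epsilon)|\le C|L|\,e^{-2K\operatorname{Re}L},\qquad S(L)\to B(0)=f_0\quad(L\to\infty). \tag{27}
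$$

We shall build an analytic function $\Phi$ which is extremely close to $S$ above the real $L$ axis. It must then stay close to $S$ below the axis, where a direct calculation gives a different value.

### 5.1 Complex block sizes

The functions $F_k=\int\rho(y+u)g_k(u)\,du$ are entire in $y$. Write $y=2L(\sigma-1)$, so that $\mu\sigma$ plays the part of the complex block size of [6]. Then

$$
F_k=ae^{L(1-\sigma^2)}\int e^{-\sigma u-u^2/(4L)}g_k(u)\,du .
$$

Put $M=a\sqrt{4\pi L}\,e^L$ and $\gamma(\sigma)=\Gamma(1-\mu\sigma)/\sigma$. We use $|e^{-u^2/(4L)}-1|\le u^2/(4|L|)$, after subtracting $\mathbf 1_{u>0}$ from $g_0$. Uniformly on compact subsets of $\operatorname{Re}\sigma<1/\mu$, this gives

$$
F_k=ae^{L(1-\sigma^2)}\big[\mu\Gamma(k-\mu\sigma)+O(1/L)\big]\qquad(k\ge1), \tag{28}
$$

$$
F_0=\tfrac12M\operatorname{erfc}(\sqrt L\,\sigma)+ae^{L(1-\sigma^2)}\big[\gamma(\sigma)-1/\sigma+O(1/L)\big]. \tag{29}
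$$

If $\sigma$ also stays away from $0$, the standard asymptotics of erfc give

$$
F_0=\chi M+ae^{L(1-\sigma^2)}\big[\gamma(\sigma)+O(1/L)\big],\qquad\chi=\mathbf 1_{\operatorname{Re}(\sqrt L\sigma)<0}. \tag{30}
$$

Fix a small $\theta\le0.01$. Let $\Xi\to\infty$, put $U=\Xi/100$, and define

$$
\Omega_1=\{U<|L|<\Xi^3,\ \theta<\arg L<2\theta\},\qquad\Omega_2=\{U<|L|<2U,\ |\arg L|<2\theta\}.
$$

For $L\in\Omega_1\cup\Omega_2$ we use the path

$$
y(\xi)=2L(v-1)+\frac{\log\gamma(v)}v,\qquad v=\sqrt{1-\xi/L},\quad\operatorname{Im}v>0. \tag{31}
$$

The logarithm is continued from its real value at $v=1$ through the upper half plane, where $\gamma$ has no zeros or poles. If $|\arg L|>\theta$ we allow $0\le\xi\le\Xi$, the value at $\xi=0$ being a limit. Otherwise we allow only $4U\le\xi\le\Xi$.

In these ranges $c\le|v|\le11$. Also $|\operatorname{Re}v|\le1$, because this is equivalent to $|\xi/L|\sin^2(\arg L)\le4\cos(\arg L)$. On the path, $\sigma=v+O(1/L)$ and $L(1-\sigma^2)=\xi-\log\gamma(v)+O(1/L)$. Hence (28) and (30) apply and give

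$$
F_0=\chi M+ae^\xi(1+o(1)),\qquad F_k=O(e^\xi)\quad(k\ge1),\qquad y'(\xi)=O(1). \tag{32}
$$

Since $\sqrt L\,v$ is the root of $L-\xi$ in the upper half plane, $\chi=0$ when $\arg L>\theta$, and $\chi=1$ when $\arg L<-\theta$.

Finally we define

$$
\Phi(L)=\int_{y(\Xi)}^{+\infty}w(y)\,h(y,\epsilon)\,dy,
$$

along any path which ends on the real axis. This function is analytic on $\Omega_1\cup\Omega_2$.

### 5.2 Crossing the real axis

*A bound on $\Omega_1$.* Follow (31) down to the real point $y(0)=\log\gamma(1)$, and then the real axis. By (32) and (18), $\Phi=O(1)$.

*A bound on $\Omega_2$.* Follow (31) down to $\xi=4U$. On this piece $M=o(e^\xi)$, so its contribution is bounded. Then go straight to $\sigma=1$. On that segment $|\sigma|\le3$, so (28), (29) and $|\operatorname{erfc}z|\le2+|e^{-z^2}|$ give $|F_k|\le e^{11|L|}\le e^{22U}$. Hence $|\Phi|\le\exp(e^{\Xi/4})$.

*Comparison with $S$.* Let $L\in\Omega_1$ with $|L|>\Xi^3/2$. Then $y(\Xi)=-\Xi+\log\gamma(1)+o(1)$. By (30), $\operatorname{Re}F_0\ge ce^\Xi$ on the segment from this point to $-\Xi$. So (26) and (27), with $Y=\Xi$ and $K=e^{\Xi/2}$, give

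$$
|\Phi-S|\le\exp(-e^{\Xi/2}).
$$

Now fix $\alpha\in(\theta,2\theta)$ and take points $L$ with $|L|/U\to\frac32$ and $\arg L\to-\alpha$. In the variable $\log L$, such a point is joined to the region of the last estimate by a chain of $O(\log\Xi)$ overlapping discs of fixed radius, whose doubles lie in $\Omega_1\cup\Omega_2$.

The function $(\Phi-S)\exp(-2e^{\Xi/4})$ is bounded by $1$ in $\Omega_1\cup\Omega_2$. By Hadamard's three circles theorem, each step along the chain raises our bound on this function to a fixed positive power. At the end of the chain,

$$
|\Phi-S|\le\exp\big(2e^{\Xi/4}-\Xi^{-C}e^{\Xi/2}\big).
$$

By (27), at these points

$$
\Phi(L)\to f_0 . \tag{33}
$$

### 5.3 A direct calculation below the axis

By changing $\operatorname{Im}L$ by $O(1)$, we can choose the points in (33) so that $M$ is real and positive. Put

$$
\sigma_*=\sqrt{\operatorname{Re}L/L}\ \to\ \sigma_\infty=\sqrt{\cos\alpha}\;e^{i\alpha/2},\qquad y_*=2L(\sigma_*-1),\qquad x=y-y_* .
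$$

We compute $\Phi$ along a path made of three pieces.

*First piece.* Follow (31) down to $\xi=0$, where now $\sigma=-1+O(1/L)$. Go to $\sigma=-1$, and then to $-\sigma_*$ along the arc $\operatorname{Re}(L\sigma^2)=\operatorname{Re}L$. By (30) and (32), $\operatorname{Re}F_0\ge M-O(1)$ throughout, and the other factors are at most $e^{C|L|}$. This piece tends to zero.

*Second piece.* Take $\sigma=\tau\sigma_*$ with $-1\le\tau\le1$, so that $z=\sqrt L\sigma=\tau\sqrt{\operatorname{Re}L}$ is real. Recall that $\operatorname{erfc}z\ge ce^{-z^2}/(1+z)$ for $z\ge0$. So for $\tau$ below a small constant $\tau_0>0$, the second term of (29) is at most half the first in modulus.

For $\tau\ge\tau_0$, (30) reads

$$
F_0=\frac{Me^{-z^2}}{2\sqrt\pi\,z}\big[\Gamma(1-\mu\sigma)+o(1)\big],
$$

and $\operatorname{Re}\Gamma(1-\mu\sigma)\ge\frac12$ if $\theta$ is small. In both ranges $\operatorname{Re}F_0\ge c\exp\big((1-\max(\tau,0)^2)\operatorname{Re}L\big)$. Since $|x|$ is comparable to $(1-\tau)|L|$, we get

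$$
\operatorname{Re}F_0\ge ce^{c|x|},\qquad|F_k|\le Ce^{C|x|}\quad(k\ge1).
$$

*Third piece.* Take $x$ real and positive. Here

$$
\rho(y_*+x)=ae^{i\operatorname{Im}L}\,e^{-\sigma_*x-x^2/(4L)},
$$

so $|F_k|\le Ce^{-x\operatorname{Re}\sigma_*}$, and $\operatorname{Re}\sigma_\infty>r$ if $\theta$ is small. Returning to the real axis at infinity costs nothing, because at fixed $L$ one has $F_k=O(e^{-\operatorname{Re}y})$ in horizontal strips.

These bounds allow dominated convergence for $\Phi/w(y_*)$. Since $M>0$, we have $e^{i\operatorname{Im}L}\to e^{i\alpha/2}$. At fixed $x$, therefore,

$$
F_0\to t=t_0e^{-\sigma_\infty x},\qquad F_k\to\frac{\mu\Gamma(k-\mu\sigma_\infty)}{\gamma(\sigma_\infty)}\,t,\qquad t_0=ae^{i\alpha/2}\gamma(\sigma_\infty).
$$

For small $\theta$ the limiting contour can be deformed so that $t$ runs over the positive axis, and we are left with Gamma integrals.

For an overlap the result is $\Phi\to\Pi(\mu\sigma_\infty)$. As $\Pi$ is a non-constant polynomial, we can choose $\alpha$ so that this differs from $f_0=\Pi(\mu)$.

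For the moment and the free energy the result is

$$
\Phi/w(y_*)\to\mu\,t_0^{\,r/\sigma_\infty}\,\Gamma(1-r/\sigma_\infty)\ne0 .
$$

Here $\operatorname{Re}y_*\sim2|L|\big(\sqrt{\cos\alpha}\,\cos\frac\alpha2-\cos\alpha\big)\to+\infty$, so $|\Phi|\to\infty$.

In each case (33) is contradicted. This proves Theorem 4. ∎

## 6 Conclusion

At a fixed temperature below $T_c$, the expansion of [6] is best truncated near the order $\delta^2N\log2$, where its error is (10). Lower orders could do better only for a very sparse set of sizes. The two possible exponents are the action differences between Parisi's solution and the replica symmetric ones.

The coefficients contain much more than the partial sums reveal. Although the Borel integral diverges, they determine the Poisson REM beyond every exponential order. The same series also belongs to the original REM, so any rule which uses only the series must miss one of the two models by at least half of the difference (13).

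We have not determined the best cutoff $K$ in (12), nor whether exceptional sizes really occur in Theorem 2. Our estimates are also not uniform as $T\to T_c$. It would be interesting to know whether the relation of Remark 2 persists in $p$-spin models.

## Appendix A. The REM and the Poisson REM at order $2^{-N}$

The order of magnitude of the difference was found in [6] for the moments. We need its precise value. With exactly $M=2^N$ levels, the factor $e^{-F_0}$ in (5) is replaced by

$$
\frac{M(M-1)\cdots(M-p+1)}{M^p}\Big(1-\frac{F_0}M\Big)^{M-p}
=e^{-F_0}\Big[1-\frac{F_0^2-2pF_0+p(p-1)}{2M}\Big]+O\Big(\frac{e^{-F_0/2}}{M^2}\Big).
$$

For $F_0\le M^{1/4}$ this follows by expanding the logarithm. For $M^{1/4}<F_0\le M$, both main terms are $O(e^{-3F_0/4})$. By (15) and (20), the error term contributes $O(M^{-2}\log N)$ to the integral.

Every $F_k$ is proportional to $e^b$, so

$$
[F_0^2-2pF_0+p(p-1)]\,h=(\partial_b^2-\partial_b)h .
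$$

The estimates of section 3.1 are unchanged when $H$ is multiplied by a polynomial in $z_0$. Taylor's formula therefore gives

$$
f^{\rm REM}-f=-\frac1{2M}\Big[(\partial_b^2-\partial_b)(f_0+\epsilon f_1)+O(a^r\epsilon^2|b|^5)\Big].
$$

For the moment, $f_0$ is proportional to $e^{rb}$. For the free energy, $f_0=b/\mu+\text{const}$. This gives the last two expressions in (13).

For an overlap, $f_0=\Pi(\mu)$ and $f_1=-\int(b+u)^2e^{-u}d(u)\,du$. The density $e^{b-(1+\tau)u}$ has mean overlap $\Pi(\mu(1+\tau))$. Differentiating (5) for this density at $b=\tau=0$ gives

$$
\int e^{-u}d(u)\,du=0,\qquad-\int u\,e^{-u}d(u)\,du=\mu\Pi'(\mu).
$$

Hence $f_1=2b\,\mu\Pi'(\mu)+\text{const}$, which gives the first expression in (13). For $p=1$ this agrees with the $(\log N)/N$ correction found in [6].

## Appendix B. Truncations of low order

A remainder of low order could be tiny by accident if it changes sign near an integer $N$. We show that this is rare.

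We use Bernstein's inequality: a polynomial of degree $d$ which is bounded by $1$ on a unit interval $I$ is bounded by $(C+C\operatorname{dist}(z,I))^d$ at any complex $z$. With (19) on $[-1,0]$, it gives

$$
|p_j(b)|\le|b|\,(Cj|b|^2)^j\qquad(j\ge1,\ b\in\mathbb C,\ |b|\ge1). \tag{34}
$$

For at least one of $b=0$ and $b=-1$, the two terms of (8) do not cancel. So (21) shows that $\max_{[-1,0]}|p_j|\to\infty$. Only finitely many $p_j$ can therefore vanish identically, and all the others satisfy $\max_{[-1,0]}|p_j|\ge c$.

Let $X$ be large, $\ell=\log X$, $1\le n\le(\log2X)^4$ and $n'=\lfloor\sqrt X\rfloor$. Define the entire function

$$
\Psi(b)=\sum_{n\le j<n'}(\pi e^{2b})^j\,p_j(b).
$$

Write $b_N$ for the value of $b$ in (2), so that $\epsilon=\pi e^{2b_N}$. For $X\le N\le2X$, Theorem 1 applied to $R_{n'}$ gives, in both models,

$$
R_n=a^r\,\Psi(b_N)+O(e^{-\sqrt X}). \tag{35}
$$

Let $j$ be the first index $\ge n$ with $p_j\not\equiv0$, so that $j\le2\ell^4$. By Bernstein's inequality there is $b^*\in[-\ell^5-1,-\ell^5]$ with $|p_j(b^*)|\ge\ell^{-Cj}$. By (34), the later terms of $\Psi(b^*)$ sum to at most $(\pi e^{2b^*})^{j+1}\ell^{Cj}$. This is negligible, since $j\log\ell=o(\ell^5)$. Thus

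$$
|\Psi(b^*)|\ge e^{-C\ell^9}.
$$

On the disc of centre $b^*$ and radius $|b^*|-0.4\ell$, we have $|e^{2b}|\le X^{-0.8}$, and (34) gives $|\Psi|\le1$. Rescale this disc to the unit disc. The points $b_N=-\ell/2+O(1)$ then lie in $|z|\le1-\omega$, with $\omega=\ell^{-4}/20$, and are more than $2X^{-2}$ apart.

By Jensen's formula, $\Psi$ has $O(\ell^{13})$ zeros in $|z|\le1-\omega/2$. Divide $\Psi$ by their Blaschke product. The quotient is bounded by $1$, has no zeros in that smaller disc, and has modulus at least $e^{-C\ell^9}$ at $0$. By Harnack's inequality its modulus is at least $e^{-C\ell^{13}}$ on $|z|\le1-\omega$.

Discard the $O(\ell^{13})$ sizes whose point lies within $X^{-2}$ of one of these zeros. For the others, each Blaschke factor has modulus at least $X^{-2}/2$, so $|\Psi(b_N)|\ge e^{-C\ell^{14}}$. By (35), $|R_n|$ is then far larger than (10).

Summing over $n$ and over dyadic intervals, we have discarded $O((\log X)^{18})$ sizes below $X$. This completes the proof of Theorem 2.

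## References

[1] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613.

[2] D. J. Gross, M. Mézard, The simplest spin glass, Nucl. Phys. B 240 (1984) 431.

[3] A. Bovier, I. Kurkova, M. Löwe, Fluctuations of the free energy in the REM and the p-spin SK models, Ann. Probab. 30 (2002) 605.

[4] M. Campellone, Some non-perturbative calculations on spin glasses, J. Phys. A 28 (1995) 2149.

[5] M. Campellone, G. Parisi, M. A. Virasoro, Replica method and finite volume corrections, arXiv:0911.1313.

[6] B. Derrida, P. Mottishaw, Finite size corrections in the random energy model and the replica approach, arXiv:1410.1432.

[7] B. Derrida, P. Mottishaw, Finite size corrections to the Parisi overlap function in the GREM, arXiv:1710.04611.

[8] B. Derrida, P. Mottishaw, The discrete random energy model and one step replica symmetry breaking, arXiv:2202.12584.

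[9] B. Derrida, P. Mottishaw, Generalizations of Parisi's replica symmetry breaking and overlaps in random energy models, arXiv:2408.15125.

[10] E. A. Bender, An asymptotic expansion for the coefficients of some formal power series, J. London Math. Soc. (2) 9 (1975) 451.

[11] A. D. Sokal, An improvement of Watson's theorem on Borel summability, J. Math. Phys. 21 (1980) 261.
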